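# Isoperimetry without Curvature: Posterior Sampling for RL with Lipschitz Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Langevin posterior sampling in reinforcement learning (RL) assume that the posterior is isoperimetric. The general tools for checking this need either a Hessian bound or data that barely move the prior. We show that a Lipschitz bound suffices when the data come from the model. Let the prior be standard Gaussian on $\mathbb R^d$, and let $N$ adaptively chosen observations have total Fisher information at most $c/\log^2(dN/\delta)$ in operator norm. Then the posterior satisfies a dimension-free Poincaré inequality, up to an additive error of mean $\delta$. This holds for Gaussian noise and for bounded Lipschitz log-likelihoods. The data may carry $d/\mathrm{polylog}$ nats, and the model need not be differentiable. The threshold is optimal up to one logarithm, whereas for arbitrary data the conclusion fails beyond order $1/d$. We then prove linear growth of the isoperimetric constant for all Lipschitz perturbations, of inverse polylogarithmic size, of well-excited linear models. For these models, posterior sampling runs in polynomial time with $O(\sqrt T)$ Bayesian regret.

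## 1 Introduction

Posterior sampling for RL (PSRL) can be used only if the posterior can be sampled. Jorge, Dimitrakakis and Basu (2024) propose isoperimetry as the condition under which this is possible. Their best guarantees require the log-Sobolev (LSI) constant of the posterior to grow linearly with the sample size. A modeller, however, chooses a prior and a likelihood, and needs to know which choices give such posteriors. For general models, Jorge et al. rely on the Holley–Stroock principle, whose constant *decays* exponentially with the sample size. They conjecture that linear growth holds under suitable conditions.

**Curvature.** The usual route to isoperimetry is the Bakry–Émery criterion or one of its refinements. These control second derivatives of the log-likelihood. They do not apply to models with kinks, such as ReLU networks, or to models with fine oscillations.

**Perturbation.** Suppose we observe $Z=F(\theta)+\xi$, where $\theta$ and $\xi$ are standard Gaussian in $\mathbb R^d$ and $F$ is $\sqrt\varepsilon$-Lipschitz. The gradient of the log-likelihood can have typical size $\sqrt{\varepsilon d}$. Perturbation theorems then lose a factor exponential in $\varepsilon d$, which is the number of nats that $Z$ can carry.

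This leaves two questions.

1. *How much data can an isoperimetric prior absorb, if we know only a Lipschitz constant of the model?*
2. *Can a first-order condition give linear growth, and with it efficient PSRL?*

**Our contributions** answer both.

1. *Isoperimetry survives until the Fisher information in some direction approaches the prior precision* (Theorem 1). This extends the range of $\varepsilon$ by a factor of nearly $d$, and is optimal up to a logarithm (Table 1).
2. *Linear growth is stable under Lipschitz perturbations* (Theorem 2). This proves a weak form of the conjecture with no second derivatives, and with no requirement that the sample size exceed the dimension.
3. *These posteriors can be sampled in polynomial time*, starting from the prior and using only likelihood values (Theorem 3). PSRL with this sampler has $O(\sqrt T)$ regret (Corollary 1).

Our inequalities carry a small additive error. Section 7 lists this and the other limitations.

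**Table 1.** Range of $\varepsilon$ in which every $\sqrt\varepsilon$-Lipschitz $F$ gives a dimension-free constant.

| Data | Method | Range |
|---|---|---|
| Arbitrary | Bakry–Émery | None: needs second derivatives |
| Arbitrary | Any, including perturbation | At best $\varepsilon\lesssim 1/d$ (Proposition 1a) |
| From the model | **Theorem 1** | $\varepsilon\lesssim 1/\log^2 d$ |
| From the model | Any | At best $\varepsilon\lesssim 1/\log d$ (Proposition 1b) |

## 2 Problem Setup & Background

**Notations.** We write $\|\cdot\|$ for the operator norm, $\|x\|_B^2=x^\top Bx$, and $\mathcal E_\mu(f)=\int|\nabla f|^2d\mu$. The Rényi divergence of order two is $D_2=\log(1+\chi^2)$. Constants $c,C>0$ are absolute, except that they may depend on $\Gamma$ below.

**Problem Formulation: Episodic RL.** There are $\tau$ episodes of length $H$, and $T=\tau H$. The initial distribution and the rewards, which lie in $[0,1]$, are known. Transitions are $s'=F(\theta;s,a)+\xi$, with $\theta\sim\mathcal N(0,I_d)$ and standard Gaussian noise. The Bayesian regret is
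$$\mathrm{BR}(T)=\mathbb E\sum_{l\le\tau}\big(V^*_\theta-V^{\pi_l}_\theta\big).$$
In each episode, PSRL (Osband et al., 2013) draws a parameter from the posterior and plays its optimal policy. We assume access to a planner. The following definition covers the data gathered by any policy.

**Definition 1 (Experiment).** Draw $\theta\sim\mathcal N(0,I_d)$, independently of the initial history $\mathcal H_0$. At step $n\le N$, a kernel $p_n$ is chosen as a function of $\mathcal H_{n-1}$, and $Z_n\sim p_n(\cdot\mid\theta)$ is observed. The history $\mathcal H_n$ adds $Z_n$, followed by any variables whose conditional law does not depend on $\theta$. The experiment has *information at most* $\varepsilon$ if, along every history,
$$\sum_{n\le N}D_2\big(p_n(\cdot\mid\theta')\,\|\,p_n(\cdot\mid\theta)\big)\le\varepsilon|\theta-\theta'|^2\quad\text{for all }\theta,\theta', \tag{1}$$
and it is of one of two types.

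- *Gaussian:* $Z_n=F_n(\theta)+\xi_n$, with $\xi_n$ standard Gaussian of any dimension.
- *Bounded:* $|\log p_n(z\mid\theta)-\log p_n(z\mid\theta')|\le\min(\Gamma,\sqrt\varepsilon\,|\theta-\theta'|)$.

In the Gaussian case the left side of (1) is $\sum_n|F_n(\theta)-F_n(\theta')|^2$. So (1) says that the total Fisher information is at most $\varepsilon I$. For differentiable bounded models the two conditions agree up to a constant. We write $\mu_n$ for the posterior and $\Sigma_n$ for its covariance.

**Revealing data slowly.** A Gaussian observation is the endpoint of the path $uF_n(\theta)+W_u$, $u\in[0,1]$, where $W$ is a Brownian motion. Given $Z_n$, this path is a Brownian bridge that can be simulated without $\theta$. This defines $\mu_s$ and $\Sigma_s$ for real $s\in[0,N]$. Stopping at $s=n-1+u$ amounts to multiplying $F_n$ by $\sqrt u$, so it gives another experiment.

A *grid* is an equally spaced set of times $s_0=0,\dots,s_K=N$ containing the integers. We write $\mathcal G_k$ for the history at time $s_k$, and $\nu_k=\mu_{s_k}$. For bounded experiments the grid consists of the integers.

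**Background: Weak isoperimetry.** We use the weak Poincaré inequalities of Röckner and Wang (2001).

**Definition 2 (Defect).** For a positive definite matrix $A$, let
$$\operatorname{def}_A(\mu)=\sup_f\Big\{\operatorname{Var}_\mu f-\int\|\nabla f\|^2_{A^{-1}}\,d\mu\Big\},$$
where $f$ is smooth, compactly supported and $[0,1]$-valued. We write $\operatorname{def}_\alpha$ when $A=\alpha I$.

For positive continuous densities, the supremum is the same over locally Lipschitz functions, or over a suitable countable family. A small defect also gives a weak LSI. Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4) states that $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-\mu f)^2)+2\operatorname{Var}f$. For $f$ with values in $[0,1]$ and $\delta\in(0,1)$, it yields
$$\operatorname{Ent}_\mu(f^2)\le\big(2+\log\tfrac4\delta\big)\Big(\tfrac1\alpha\mathcal E_\mu(f)+\operatorname{def}_\alpha(\mu)\Big)+\delta. \tag{2}$$

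**Background: Matrix martingales.** We use the following case of the noncommutative John–Nirenberg theorem.

**Theorem A (Junge & Musat, 2007).** Let $X_1,\dots,X_K$ be martingale differences with values in the symmetric $d\times d$ matrices. Suppose that $\|\mathbb E[(\sum_{j\ge k}X_j)^2\mid\mathcal G_k]\|\le\beta^2$ almost surely, for all $k$. Then $\mathbb E\operatorname{tr}|\sum_kX_k|^p\le d\,(Cp\beta)^p$ for all $p\ge2$.

## 3 Isoperimetry of Exact Posteriors

**Theorem 1.** Let $b,\delta\in(0,\frac12]$. Every experiment with information at most
$$\varepsilon=\frac{c\,b^2}{\log^2(dN/(b\delta))}$$
satisfies $\mathbb E\operatorname{def}_{1-b}(\mu_N)\le\delta$.

**Remark 1 (Other priors).** Suppose the prior is the image of $\mathcal N(0,I_d)$ under an $\alpha^{-1/2}$-Lipschitz map. Composing the model with this map shows that information $\alpha\varepsilon$ gives $\mathbb E\operatorname{def}_{(1-b)\alpha}(\mu_N)\le\delta$. This covers strongly log-concave priors (Caffarelli, 2000), their log-Lipschitz perturbations (Brigati & Pedrotti, 2024), and Gaussian location mixtures with bounded means (Mikulincer & Shenfeld, 2023). It also covers Lipschitz generative networks of any depth.

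**Outline of the proof.** The proof, in Appendices A–D, is an induction on $\varepsilon$. Each round multiplies the admissible information by a large constant $\lambda$.

*Step 1: From covariance to isoperimetry.* If we also observe $\theta$ in Gaussian noise of precision $t$ and then rescale, we get an experiment with information $\varepsilon/(1+t)$. Suppose all these experiments have posterior covariance close to $I$. Stochastic localization then gives a weak Poincaré inequality with a nearly sharp constant.

*Step 2: Forgetting.* Discarding an observation with Fisher information $J$ should lower the isoperimetric constant by about $J$. A nearly sharp constant at level $\varepsilon/\lambda$ would then give a crude constant at level $\varepsilon$. For weak inequalities this is false in general, as a mixture of two distant Gaussians shows. We prove it for posteriors by following them in time and removing a little mass at each step. By Bayes' rule, the removed mass does not grow in expectation.

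*Step 3: From isoperimetry to covariance.* The crude inequality implies that all future data move $\Sigma_sv$ by $O(\sqrt\varepsilon)$ in mean square, for each unit vector $v$ known at time $s$. Theorem A turns this into a bound for all directions at once. The covariance is therefore close to $I$ at level $\varepsilon$, and the induction continues.

**Proposition 1 (Limits).** Fix $\alpha>0$. In (a) and (b), let $Z=\sqrt\varepsilon\,(|\theta_1|,\dots,|\theta_d|)+\xi$ with $\varepsilon\le1$, and let $d\to\infty$.

(a) If $\varepsilon d\to\infty$, the posterior at the data value $Z=\sqrt d\,e_1$ has $\operatorname{def}_\alpha\to\frac14$.

(b) If $\varepsilon\log d\to\infty$ and $Z$ comes from the model, then $\operatorname{def}_\alpha\to\frac14$ in probability.

(c) Let $d=1$ and $Z_n=(\cos\theta,\sin\theta)+\xi_n$. The Fisher information is exactly $n$, but $\liminf_n\mathbb E\operatorname{def}_\alpha(\mu_n)>0$.

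## 4 Models with Linear Isoperimetric Constants

By Proposition 1(c), growth of the Fisher information does not imply growth of the isoperimetric constant. Some global condition is needed, and we show that a first-order one is enough. Consider
$$Z_n=A_n\theta+G_n(\theta)+\xi_n,\qquad V_n=I+\sum_{i\le n}A_i^\top A_i,$$
where the matrices $A_n$ and the maps $G_n$ are chosen adaptively. If all $G_n$ vanish, the posterior is Gaussian with precision $V_n$.

**Theorem 2.** Fix matrices $I\preceq B_0\preceq\dots\preceq B_N\preceq DI$ and numbers $\kappa\ge1$, $\delta\in(0,\frac12]$. Put $\Lambda=\log(dND\kappa/\delta)$ and $\eta=c/(\kappa\Lambda)^2$. Suppose that, outside an event of probability $e^{-C\Lambda}$, for all $0\le n\le N$ and all $\theta,\theta'$,
$$\frac{B_n}\kappa\preceq V_n\preceq B_n,\qquad\sum_{i\le n}|G_i(\theta)-G_i(\theta')|^2\le\eta^2\|\theta-\theta'\|_{B_n}^2 .$$
Then $\mathbb E\operatorname{def}_{B_n/(4\kappa)}(\mu_n)\le\delta$ for every $n\le N$.

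The proof is in Appendix E. It splits each observation into a linear part and a weakly informative part, applies Theorem 1, and then forgets the extra information that the splitting created.

**Fixed designs.** If the $A_n$ are fixed in advance, take $B_n=V_n$ and $\kappa=1$. The posterior keeps the precision matrix of the linear model up to a factor of four, however ill-conditioned the design is.

**Linear growth.** Under persistent excitation, take $B_n=\kappa(1+jn)I$ with $j>0$. The weak Poincaré constant is then $(1+jn)/4$. By (2), a weak LSI holds with constant $\Omega(jn/\log(1/\delta))$.

**Remark 2 (Examples).** The condition on $G_n$ follows from $V_n\preceq B_n$ whenever $Z_n=\psi_n(A_n\theta)+\xi_n$ and $\psi_n-\mathrm{id}$ is $\eta$-Lipschitz. The maps $\psi_n$ may couple all coordinates and have kinks at every scale.

## 5 PSRL with Approximate Posteriors

Our potentials need not be differentiable. We therefore use the random-walk Metropolis chain, a derivative-free discretisation of Langevin dynamics. A lazy step for a density $\nu$ proposes $y\sim\mathcal N(x,hI)$ and accepts with probability $\frac12\min(1,\nu(y)/\nu(x))$.

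**Algorithm 1 (Chained sampling).**

1. Simulate the bridges between the observations, which defines $\nu_1,\dots,\nu_K$.
2. Draw $x\sim\mathcal N(0,I_d)$.
3. For $k=1,\dots,K$, apply $J$ lazy steps for $\nu_k$ to $x$.
4. Return $x$.

**Theorem 3.** Assume the hypotheses of Theorem 2, or those of Theorem 1 with $b=\frac12$ (and then set $D=\kappa=1$). Decrease $c$ and increase $C$ by constant factors. Then there are $K,J,1/h\le\mathrm{poly}(d,N,D,\kappa,\log\frac1\delta)$ for which the law $\hat\mu_N$ of the output, given the data, satisfies
$$\mathbb E\,\mathrm{TV}(\hat\mu_N,\mu_N)\le\delta .$$

In particular, the posterior of *any* black-box $1$-Lipschitz model can be sampled in polynomial time once the noise has standard deviation at least $C\log(d/\delta)$.

**Corollary 1.** Let each $F(\cdot;s,a)$ be $L$-Lipschitz and let $T\ge2$. Suppose the data of exact PSRL satisfy the hypotheses of Theorem 3 with $N=T$, $B_n=\kappa(1+jn)I$ and $\delta=T^{-2}(1+jT)^{-2}$. Run Algorithm 1 with fresh randomness in each episode. The resulting algorithm uses polynomially many evaluations of $F$, and
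$$\mathrm{BR}(T)\le CHL\sqrt{dT/j}+H+1 .$$

Proofs are in Appendix F. The regret calculation is standard. The new point is that isoperimetry is derived from the model instead of being assumed.

## 6 Extended Related Works

**Approximate PSRL.** Mazumdar et al. (2020), Xu et al. (2022) and Ishfaq et al. (2024) analyse Langevin sampling in log-concave or linear models. Jorge et al. (2024) assume isoperimetry. Koehler et al. (2024) and Lee and Santana-Gijzen (2024) sample multimodal targets whose components are assumed to be isoperimetric.

**Criteria for isoperimetry.** Holley and Stroock (1987), Aida and Shigekawa (1994), and Brigati and Pedrotti (2024) treat bounded or Lipschitz perturbations. Their results hold for arbitrary data, so Proposition 1(a) limits them. The high-temperature criteria of Bauerschmidt and Bodineau (2019) and Anari et al. (2024) use Hessian bounds.

For posteriors, Nickl and Wang (2024) use local curvature and a warm start, and Bandeira et al. (2023) show that cold starts can fail. McDonald and Barron (2024) and Tiwary et al. (2026) treat wide networks with twice differentiable activations. Chewi and Stromme (2024) characterise asymptotic linear growth for a fixed smooth potential. Gupta et al. (2024) show that posterior sampling is cryptographically hard in general. We know of no earlier polynomial-time guarantee for all Lipschitz models beyond $\varepsilon=\widetilde O(1/d)$.

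**Techniques.** Step 1 is the localization argument of Eldan (2013) and Chen and Eldan (2022), in the weak form developed by Huang et al. (2025). The last of these is closest to our work. It verifies the required covariance bounds for spherical spin glasses, by model-specific arguments.

Alternating between covariance and Poincaré bounds is an idea from work on log-concave measures (Chen, 2021). The operator $Q$ in Appendix B generalises the proximal sampler analysed by Chen et al. (2022). Lemma 2 is a functional analogue of expander pruning (Saranurak & Wang, 2019) and uses the truncation method of Maz'ya (2011). Annealing along the data goes back to Chopin (2002).

## 7 Discussion & Future Works

For well-specified models, first-order information controls the isoperimetry of the posterior. Four limitations remain.

- The inequalities are weak, and (2) loses a logarithm. We do not prove the conjecture for the exact LSI constant.
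- The tolerance $\eta$ shrinks polylogarithmically with the horizon.
- With adaptive data, $V_n$ must be comparable to a deterministic matrix. Removing this would cover problems in which exploration is difficult.
- The constants and polynomial degrees are large.

It is also open whether Theorem 1 extends to every LSI prior, and whether sampling stays polynomial when $\varepsilon$ is a small constant.

## A Preliminary Estimates

**Unbounded test functions.** Let $g$ be locally Lipschitz. Truncating it at $\pm R$ gives
$$\operatorname{Var}g\le\tfrac2\alpha\mathcal E(g)+8R^2\operatorname{def}_\alpha(\mu)+2\|g\|_4^4/R^2 .$$
Optimising over $R$,
$$\operatorname{Var}_\mu g\le\tfrac2\alpha\mathcal E_\mu(g)+8\sqrt{\operatorname{def}_\alpha(\mu)}\;\|g\|_{L^4(\mu)}^2 . \tag{3}$$

**The Cramér–Rao bound.** An observation $Y\sim P_\theta$ has *information at most* $J$, for a matrix $J$, if $D_2(P_{\theta'}\|P_\theta)\le\|\theta-\theta'\|_J^2$ for all $\theta,\theta'$. For bounded $\phi(Y)$, Cauchy–Schwarz gives
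$$(\mathbb E_{\theta'}\phi-\mathbb E_\theta\phi)^2\le\big(e^{\|\theta-\theta'\|_J^2}-1\big)\operatorname{Var}_\theta\phi .$$
When $J=\varepsilon I$, the function $\mathbb E[\phi\mid\theta]$ is therefore Lipschitz, and almost everywhere
$$|\nabla\mathbb E[\phi\mid\theta]|^2\le\varepsilon\operatorname{Var}(\phi\mid\theta). \tag{4}$$

Under (1), the entire future given any history is an observation with information at most $\varepsilon I$. Indeed, the product of the squared likelihood ratios, divided by $\exp(\sum D_2)$, is a martingale.

**Small steps.** On a grid, put
$$r_k=\frac{d\nu_k}{d\nu_{k-1}},\qquad S_k^+=\int r_k^2\,d\nu_{k-1},\qquad S_k^-=\int r_k^{-2}\,d\nu_k .$$
For bounded experiments, $S_k^\pm\le e^\Gamma$.

**Lemma 1.** Consider Gaussian observations in which every $F_n$ is $L$-Lipschitz.

(a) If the mesh is at most $1/(16dL^2)$, then $\mathbb ES_k^\pm\le2$.

(b) For $p\ge2$, we have $(\mathbb E\|\Sigma_{s+u}-\Sigma_s\|^p)^{1/p}\le CL\sqrt u\,(d+p)^2$.

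*Proof.* (a) Let $u$ be the mesh, let $p_\theta$ be the density of the next increment, and let $\bar p=\int p_\theta\,d\nu_{k-1}$. Given $\mathcal G_{k-1}$, the means of $S_k^+$ and $S_k^-$ are the $\nu_{k-1}$-averages of $\int p_\theta^2/\bar p$ and $\int\bar p^2/p_\theta$.

Take $\theta,\theta'$ independently from $\nu_{k-1}$. By Jensen's inequality, both averages are at most the mean of $\int p_\theta^2/p_{\theta'}\le e^{uL^2|\theta-\theta'|^2}$. Each of $\theta,\theta'$ is marginally standard Gaussian. Cauchy–Schwarz then gives $\mathbb ES_k^\pm\le\mathbb Ee^{4uL^2|\theta|^2}\le2$.

(b) Let $\phi=\theta$ or $\phi=\theta\theta^\top$, with the Euclidean norm. By the filtering equation, $\mu_s(\phi)$ is a continuous martingale whose quadratic variation grows at rate
$$\|\operatorname{Cov}_{\mu_s}(\phi,F_{\lceil s\rceil})\|_{\rm HS}^2\le L^2\mu_s(|\phi|^2)\,\mu_s(|\theta|^2).$$
We use the Burkholder–Davis–Gundy inequality, with constant $C\sqrt p$, and the bound $\|\theta\|_{L^p}\le C\sqrt{d+p}$. They bound the $L^p$ norms of the two increments by $CL\sqrt{up}\,(d+p)$ and $CL\sqrt{up}\,(d+p)^{3/2}$. Now apply Hölder's inequality to $\Sigma_s=\mu_s(\theta\theta^\top)-\mu_s(\theta)\mu_s(\theta)^\top$. ∎

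## B Forgetting an Observation

For a Borel set $\Omega$, let $\mathsf V^\mu_\Omega(f)=\inf_z\int_\Omega(f-z)^2d\mu$.

**Lemma 2 (Pruning).** Let $\mu$ have a positive continuous density. Suppose that $\mathsf V_\Omega(f)\le a\mathcal E(f)+\gamma$ for all Lipschitz $f$ with values in $[0,1]$. Then there is $\Omega'\subseteq\Omega$ such that
$$\mu(\Omega\setminus\Omega')\le2^{14}\gamma,\qquad\mathsf V_{\Omega'}(f)\le2^{10}a\,\mathcal E(f)\ \text{ for all bounded Lipschitz }f .$$
The set $\Omega'$ depends measurably on $(\mu,\Omega,\gamma)$.

*Proof.* Let $m=\mu(\Omega)$. If $m\le2^{14}\gamma$, take $\Omega'=\emptyset$. Assume otherwise.

*Step 1: Construction.* Fix a countable set $\mathcal D\subset C_c^\infty$ that is dense in $H^1(\mu)$ for all such $\mu$. Let $\mathcal F$ consist of the functions $x\varphi+y$, clipped to $[0,1]$, with $\varphi\in\mathcal D$ and $x,y\in\mathbb Q$. List them as $f_1,f_2,\dots$, with each appearing infinitely often. Define
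$$\Phi(u)=2^{10}a\,\mathcal E(u)+\int_\Omega u^2d\mu-32\,\mu(\Omega\cap\{u=1\}).$$
Start from $u_0=0$. Set $u_i=\max(u_{i-1},f_i)$ if this lowers $\Phi$ and keeps $\int_\Omega u_i^2\,d\mu\le9m/16$. Otherwise set $u_i=u_{i-1}$. Let $\Omega'=\Omega\setminus\bigcup_i\{u_i=1\}$. This construction is measurable.

*Step 2: Little mass is removed.* Let $p_i=\mu(\Omega\cap\{u_i=1\})$. Since $\Phi(u_i)\le0$, we have $a\mathcal E(u_i)\le p_i/32$ and $\int_\Omega u_i^2\le32p_i$. The mean of $u_i$ on $\Omega$ is at most $3/4$. Hence
$$p_i/16\le\mathsf V_\Omega(u_i)\le p_i/32+\gamma .$$
So $p_i\le32\gamma$, and $\int_\Omega u_i^2\le2^{10}\gamma<m/16$.

*Step 3: A capacity bound.* Let $f\in\mathcal F$ satisfy $\mu(\Omega'\cap\{f>0\})\le\mu(\Omega')/2$. For large $i$, the function $\max(u_i,f)$ obeys the constraint $9m/16$. Moreover,
$$\Phi(\max(u_i,f))-\Phi(u_i)\le2^{10}a\,\mathcal E(f)+\int_{\Omega\cap\{u_i<1\}}\big(f^2-32\cdot\mathbf 1_{f=1}\big)\,d\mu .$$
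The sequence $\Phi(u_i)$ is nonincreasing and bounded below. So the left side is at least $-o(1)$ along the indices with $f_{i+1}=f$. In the limit,
$$32\,\mu(\Omega'\cap\{f=1\})\le2^{10}a\,\mathcal E(f)+\int_{\Omega'}f^2d\mu . \tag{5}$$

*Step 4: Truncation.* Take $\varphi\in\mathcal D$, and a rational $q$ above a median of $\varphi$ on $\Omega'$. Put $\psi=(\varphi-q)_+$. For $j\in\mathbb Z$, let $g_j\in\mathcal F$ be $2^{-j}(\varphi-q)-1$, clipped to $[0,1]$. Then
$$\psi^2\le16\sum_j4^j\mathbf 1_{g_j=1},\qquad\sum_j4^jg_j^2\le\psi^2,\qquad\sum_j4^j\mathcal E(g_j)=\mathcal E(\psi).$$
Summing (5) gives $\int_{\Omega'}\psi^2\le\frac12\big(2^{10}a\,\mathcal E(\psi)+\int_{\Omega'}\psi^2\big)$. Hence $\int_{\Omega'}\psi^2\le2^{10}a\,\mathcal E(\psi)$. Let $q$ decrease to the median, and add the corresponding bound for $-\varphi$. Density of $\mathcal D$ completes the proof. ∎

**Lemma 3 (Forgetting).** Consider a grid with $\mathbb ES_k^\pm\le R$. Let $D\ge1$, let $\rho,\zeta\in(0,1)$, and let $\frac12I\preceq M_k\preceq DI$ be deterministic matrices. Suppose that for each $k\ge1$ there is an auxiliary Gaussian observation $Y_k$ such that

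- given $\mathcal G_k$, it has information at most $(1-\rho)M_k$;
- $\mathbb E\operatorname{def}_{M_k}\big(\mathrm{Law}(\theta\mid\mathcal G_k,Y_k)\big)\le\zeta$.

Then $\mathbb E\operatorname{def}_{\rho M_k/2}(\nu_k)\le CKRD\rho^{-3}\zeta^{1/5}$ for every $k\ge1$.

*Proof.* *Step 1: Smoothing.* Condition on $\mathcal G_k$, and use coordinates in which $M_k=I$. Let $\delta_k$ be $\zeta$ plus the conditional mean of the defect in the hypothesis. Define
$$Qf=\mathbb E\big[\,\mathbb E[f(\theta)\mid Y_k]\mid\theta\,\big].$$
This is a self-adjoint Markov operator on $L^2(\nu_k)$ with $0\preceq Q\preceq1$. For Lipschitz $f$ with values in $[0,1]$,
$$\langle f,(1-Q)f\rangle=\mathbb E\operatorname{Var}(f\mid Y_k)\le\mathcal E(f)+\delta_k .$$
By (4), we have $|\nabla Qf|\le1$ and
$$\mathcal E(Qf)\le(1-\rho)\langle f,Q(1-Q)f\rangle\le(1-\rho)\mathcal E(f)+\delta_k .$$
Iterating gives $\mathcal E(Q^if)\le(1-\rho)^i\mathcal E(f)+\delta_k/\rho$.

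Take $m=1+\lceil\rho^{-1}\log(1/\zeta)\rceil$, and put $g=Q^mf$ and $e_k=4m\delta_k/\rho$. For $x\in[0,1]$ we have $(1-x^m)^2\le1-x^{2m}\le2\sum_{i<m}x^{2i}(1-x)$. Therefore
$$\|f-g\|_2^2\le\operatorname{Var}f-\operatorname{Var}g\le\frac2\rho\int\|\nabla f\|^2_{M_k^{-1}}\,d\nu_k+e_k . \tag{6}$$
Starting the iteration from $\mathcal E(Qf)\le1$ gives $\mathcal E(g)\le e_k$. In the original coordinates,
$$|\nabla g|^2\le D,\qquad\mathcal E_{\nu_k}(g)\le De_k . \tag{7}$$
Also $\mathbb Ee_k\le C\rho^{-2}\zeta\log(e/\zeta)$.

*Step 2: Following the posterior.* Let $a=2^{13}/\rho$. We construct $\mathcal G_k$-measurable sets $\mathbb R^d=\Omega_0\supseteq\Omega_1\supseteq\cdots$ with $\mathsf V_{\Omega_k}^{\nu_k}\le a\,\mathcal E_{\nu_k}$. For $k=0$ this follows from the Gaussian Poincaré inequality.

Suppose $\Omega_{k-1}$ is given, and take $f,g$ as in Step 1. Two applications of Cauchy–Schwarz, together with (7), give
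$$\mathsf V^{\nu_k}_{\Omega_{k-1}}(g)\le\big(S_k^+\,a\,\mathcal E_{\nu_{k-1}}(g)\big)^{1/2},\qquad\mathcal E_{\nu_{k-1}}(g)\le D\,(S_k^-e_k)^{1/2}.$$
Combining these with (6),
$$\mathsf V^{\nu_k}_{\Omega_{k-1}}(f)\le\frac8\rho\,\mathcal E_{\nu_k}(f)+\gamma_k,\qquad\gamma_k=2e_k+2(aDS_k^+)^{1/2}(S_k^-e_k)^{1/4}.$$
Lemma 2 now provides $\Omega_k$, with the same constant $a$.

*Step 3: Adding the losses.* Since $\nu_i$ is the law of $\theta$ given $\mathcal G_i$,
$$\mathbb E\nu_k(\Omega_k^c)=\mathbb P(\theta\notin\Omega_k)=\sum_{i\le k}\mathbb E\nu_i(\Omega_{i-1}\setminus\Omega_i)\le2^{14}\sum_{i\le k}\mathbb E\gamma_i .$$
Hölder's inequality gives $\mathbb E\gamma_i\le2\mathbb Ee_i+2(aD)^{1/2}R^{3/4}(\mathbb Ee_i)^{1/4}$. Finally, $\operatorname{Var}g\le aDe_k+\nu_k(\Omega_k^c)$. Substituting this in (6) proves the claim. ∎

## C Stability of the Covariance

**Lemma 4 (One direction).** Let $\theta\sim\mu$, where $\mu$ has a positive continuous density and covariance $\Sigma$ with $\|\Sigma\|\le9$. Put $\gamma=\operatorname{def}_{1/4}(\mu)$. Let $Y$ have information at most $\varepsilon I$. Let $\Sigma'=\operatorname{Cov}(\theta\mid Y)$ and $X=\Sigma'\mathbf 1_{\|\Sigma'\|\le9}$. Then
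$$\|\mathbb E(X-\Sigma)^2\|\le C\Big(\varepsilon+\big(d\gamma+\sqrt\gamma\,\|\theta\|_{L^4(\mu)}^2\big)^{1/2}+\mathbb P(\|\Sigma'\|>9)\Big).$$

*Proof.* Fix a unit vector $v$ and a number $R$. Put
$$m=\mathbb E[\theta\mid Y],\qquad u=(\Sigma'-\Sigma)v\,\mathbf 1_{\|\Sigma'\|\le9,\ |m|\le R},\qquad q=\mathbb E|u|^2 .$$
Then $|u|\le9$. Define
$$g(\theta)=\mathbb E[u\cdot(\theta-m)\mid\theta]-(\mathbb Eu)\cdot\theta .$$
We have $\mathbb E[u\cdot\Sigma'v]=\mathbb E[(v\cdot\theta)\,u\cdot(\theta-m)]$ and $\mathbb E[u\cdot(\theta-m)]=0$. Hence $q=\operatorname{Cov}_\mu(v\cdot\theta,g)$, and so $q^2\le9\operatorname{Var}g$.

Let $w(\theta)=\mathbb E[u\mid\theta]$. By the product rule,
$$\nabla g(\theta)=\big(w(\theta)-\mathbb Eu\big)+\nabla_{\theta'}\mathbb E_{\theta'}[u\cdot(\theta-m)]\big|_{\theta'=\theta}.$$
By (4), the second term has mean square at most $\varepsilon\,\mathbb E[u^\top\Sigma'u]\le9\varepsilon q$. For the first term, apply the weak Poincaré inequality and (4) to each coordinate of $w$. This gives $\mathbb E|w-\mathbb Eu|^2\le4\varepsilon q+Cd\gamma$.

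Jensen's inequality gives $\|g\|_4\le27\|\theta\|_4$. So (3) yields
$$q^2\le C\big(\varepsilon q+d\gamma+\sqrt\gamma\,\|\theta\|_4^2\big).$$
Solve for $q$ and let $R\to\infty$. The event $\|\Sigma'\|>9$ contributes at most $81\,\mathbb P(\|\Sigma'\|>9)$ to $\mathbb E|(X-\Sigma)v|^2$. ∎

We now write $\mathbb E_k$ for expectation given $\mathcal G_k$.

**Lemma 5 (All directions).** Let $\Psi_0,\dots,\Psi_K$ be adapted symmetric matrices. Let $X$ be symmetric and $\mathcal G_K$-measurable, with $\|X\|\le9$. Suppose that outside an event of probability $\pi$, for all $k$,
$$\|\mathbb E_k(X-\Psi_k)^2\|\le\beta^2,\qquad\|\Psi_k-\Psi_{k-1}\|\le\beta .$$
Then $\mathbb P(\|X-\Psi_0\|>Cp\beta)\le de^{-p}+\pi+18K\pi/\beta$ for all $p\ge2$.

*Proof.* Let $\Delta_k=\mathbb E_kX-\mathbb E_{k-1}X$. We have the identity
$$\mathbb E_k(X-\Psi_k)^2=\mathbb E_k\sum_{j>k}\Delta_j^2+(\mathbb E_kX-\Psi_k)^2 .$$
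On the good event, therefore, $\|\mathbb E_kX-\Psi_k\|\le\beta$ and $\|\Delta_k\|\le3\beta$ for all $k$. Let $\sigma$ be the first $k\ge0$ with $\|\mathbb E_k\sum_{j>k}\Delta_j^2\|>\beta^2$. It is infinite on the good event.

Put $\Delta_k'=\Delta_k\mathbf 1_{\|\Delta_k\|\le3\beta}$ and $X_k=\mathbf 1_{k\le\sigma}(\Delta'_k-\mathbb E_{k-1}\Delta'_k)$. The $X_k$ are martingale differences with $\|X_k\|\le6\beta$ and $\mathbb E_{k-1}X_k^2\preceq\mathbf 1_{k\le\sigma}\mathbb E_{k-1}\Delta_k^2$. Hence $\|\mathbb E_k(\sum_{j\ge k}X_j)^2\|\le37\beta^2$ almost surely. Theorem A and Markov's inequality give $\|\sum_kX_k\|\le Cp\beta$ outside probability $de^{-p}$.

On the good event,
$$X-\mathbb E_0X=\sum_kX_k-\sum_k\mathbb E_{k-1}\big[\Delta_k\mathbf 1_{\|\Delta_k\|>3\beta}\big].$$
The last sum has expected norm at most $18K\pi$. Its norm thus exceeds $\beta$ with probability at most $18K\pi/\beta$. ∎

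## D Proof of Theorem 1

Fix $d$, $N$ and the type of experiment. Set
$$\lambda=10^{60},\qquad b_0=\frac b{8\lambda},\qquad\Lambda_0=C_2\log\frac{dN}{b\delta},\qquad\varepsilon_0=\Big(\frac{b_0}{C_1\Lambda_0}\Big)^2 .$$
The constant $C_1\ge1$ comes from Step 3, and $C_2$ is then chosen large. For $\varepsilon\le\varepsilon_0$, let
$$b(\varepsilon)=b_0(\varepsilon/\varepsilon_0)^{1/4},\qquad\Lambda(\varepsilon)=\Lambda_0(\varepsilon_0/\varepsilon)^{1/20}.$$
We prove the following statement for all $\varepsilon\le\varepsilon_0$.

> $\mathsf H(\varepsilon)$: every experiment with information at most $\varepsilon$ satisfies $\mathbb E\big(\|\Sigma_N\|-1-b(\varepsilon)\big)_+\le e^{-\Lambda(\varepsilon)}$.

**Step 0: Very small $\varepsilon$.** In the Gaussian case, apply Lemma 1(b) with $L=\sqrt\varepsilon$ and $p=\Lambda(\varepsilon)$. As $\varepsilon\to0$, the $L^p$ norm of $\|\Sigma_N-I\|$ is $O(\varepsilon^{2/5})$, which is eventually below $b(\varepsilon)/e$. The inequality $(x-y)_+\le x^p/y^{p-1}$ then gives $\mathsf H(\varepsilon)$.

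In the bounded case, $d\mu_N/d\mu_0$ is $Ne^{N\Gamma}\sqrt\varepsilon$-Lipschitz. So $\|\Sigma_N-I\|=O(\sqrt\varepsilon)$ surely. In both cases, $\mathsf H$ holds on some interval $(0,\varepsilon_1]$.

**Step 1: From covariance to isoperimetry.** *If $\mathsf H$ holds on $(0,\varepsilon]$, then every experiment with information at most $\varepsilon$ satisfies*
$$\mathbb E\operatorname{def}_{\exp(-4b_0)}(\mu_N)\le Ce^{-\Lambda(\varepsilon)} . \tag{8}$$

Let $y_t=t\theta+W_t$, with an independent Brownian motion $W$. Put $\Sigma^{(t)}=\operatorname{Cov}(\theta\mid\mathcal H_N,y_t)$ and $b_t=b(\varepsilon/(1+t))$. Define
$$a_t=\mathbb E\big[\big((1+t)\|\Sigma^{(t)}\|-1-b_t\big)_+\,\big|\,\mathcal H_N\big].$$
Given $y_t$ alone, $\theta$ is Gaussian with covariance $I/(1+t)$. After an affine change of variables, the data form an experiment with information at most $\varepsilon/(1+t)$. Hence $\mathbb Ea_t\le\exp(-\Lambda(\varepsilon)(1+t)^{1/20})$, and so $\mathbb E\int_0^\infty a_t\,dt\le Ce^{-\Lambda(\varepsilon)}$.

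Now condition on $\mathcal H_N$. Take a test function $f$, and let $v(t)=\mathbb E\operatorname{Var}(f\mid y_t)$. The filtering equation gives
$$v'(t)=-\mathbb E|\operatorname{Cov}(f,\theta\mid y_t)|^2\ge-\mathbb E\big[\|\Sigma^{(t)}\|\operatorname{Var}(f\mid y_t)\big]\ge-\frac{(1+b_t)v(t)+a_t}{1+t}.$$
Since $\int_0^\infty b_t(1+t)^{-1}dt\le4b_0$, Grönwall's lemma yields
$$v(0)\le e^{4b_0}\Big((1+t)v(t)+\int_0^\infty a_u\,du\Big).$$
Finally, $(1+t)v(t)\le(1+t)\,\mathbb E(f(\theta)-f(y_t/t))^2$, which tends to $\mathcal E_{\mu_N}(f)$ as $t\to\infty$. This proves (8).

**The inductive step.** Assume $\mathsf H$ on $(0,\varepsilon/\lambda]$, where $\varepsilon\le\varepsilon_0$. We prove $\mathsf H(\varepsilon)$. Write $\Lambda=\Lambda(\varepsilon)$ and $\omega=e^{-\Lambda}$.

In the Gaussian case, use a grid of mesh $c(d+40\Lambda)^{-4}$. By Lemma 1, we have $\mathbb ES_k^\pm\le2$, and $\|\Sigma_{s_k}-\Sigma_{s_{k-1}}\|\le\sqrt\varepsilon$ outside probability $\omega^{40}$. If $C_2$ is large, then $K$, $d$, $1/\varepsilon$ and all the constants below are at most $1/\omega$.

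**Step 2: Forgetting.** At each grid time take $Y_k=y_{\lambda-1}$, which has information $(\lambda-1)I$. Given $Y_k$, the stopped and rescaled experiment has information at most $\varepsilon/\lambda$. Note that $\lambda e^{-4b_0}\ge\lambda-\frac12$ and $\Lambda(\varepsilon/\lambda)=1000\Lambda$.

By (8), Lemma 3 applies with
$$M_k=(\lambda-\tfrac12)I,\qquad\rho=\frac1{2\lambda-1},\qquad\zeta=C\omega^{1000}.$$
It gives $\mathbb E\operatorname{def}_{1/4}(\nu_k)\le\omega^{100}$ for all $k$.

**Step 3: From isoperimetry to covariance.** Call $k$ *regular* if $\operatorname{def}_{1/4}(\nu_k)\le\omega^{60}$ and $\nu_k(|\theta|^8)\le\omega^{-40}$. By Markov's inequality, each $k$ is regular outside probability $\omega^{34}$. For regular $k$, inequality (3) gives $\|\Sigma_{s_k}\|\le9$. In particular, $\mathbb P(\|\Sigma_N\|>9\mid\mathcal G_k)\le\varepsilon$ outside probability $\omega^{33}$.

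Let $X=\Sigma_N\mathbf 1_{\|\Sigma_N\|\le9}$. Apply Lemma 4 to $\nu_k$, taking the entire future as the observation. Outside the events just listed,
$$\|\mathbb E_k(X-\Sigma_{s_k})^2\|\le C\varepsilon .$$

We still need a bound on the jumps in the bounded case. Let $k-1$ be regular, let $v$ be a unit vector, and put $\phi=v\cdot(\theta-\nu_{k-1}(\theta))$. Then
$$v^\top(\Sigma_k-\Sigma_{k-1})v=\operatorname{Cov}_{\nu_{k-1}}(r_k,\phi^2)-\operatorname{Cov}_{\nu_{k-1}}(r_k,\phi)^2 .$$
The ratio $r_k$ is at most $e^\Gamma$ and is $e^\Gamma\sqrt\varepsilon$-Lipschitz. So (3) gives $\operatorname{Var}r_k\le C\varepsilon$ and $\operatorname{Var}\phi^2\le C$. The jump is therefore at most $C\sqrt\varepsilon$.

By a union bound, Lemma 5 applies in both cases with $\Psi_k=\Sigma_{s_k}$, $\beta=C\sqrt\varepsilon$ and $\pi=\omega^{30}$. Taking $p=10\Lambda$,
$$\mathbb P\big(\|\Sigma_N-I\|>C_1\sqrt\varepsilon\,\Lambda\big)\le2\omega^9 .$$
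Here $C_1$ depends only on $\Gamma$. The choice of $\varepsilon_0$ gives $C_1\sqrt\varepsilon\,\Lambda=b_0(\varepsilon/\varepsilon_0)^{9/20}\le b(\varepsilon)$. Since $\mathbb E\|\Sigma_N\|^2\le3d^2\le\omega^{-3}$, Cauchy–Schwarz gives $\mathsf H(\varepsilon)$.

**Conclusion.** After finitely many rounds, $\mathsf H$ holds on $(0,\varepsilon_0]$. The theorem follows from (8), because $e^{-4b_0}\ge1-b$ and $Ce^{-\Lambda_0}\le\delta$. ∎

## E Linear Growth and Its Limits

**Proof of Theorem 2.** Stop the experiment just before either upper bound in the hypothesis would fail. This changes nothing outside the exceptional event, so we may assume that both upper bounds hold surely. Each map $\theta\mapsto A_n\theta+G_n(\theta)$ is then $2\sqrt D$-Lipschitz. Lemma 1(a) provides a grid with $K\le CdND$.

Fix a grid time. Absorb the fractional factor into the last observation, and interpolate $B_n$ linearly. The hypotheses are preserved, so we may treat this time as an integer $n$. Write $B=B_n$ and
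$$R_i=B-I-(1-\eta)\sum_{l\le i}A_l^\top A_l\succeq0\qquad(0\le i\le n).$$

*Step 1: The auxiliary observation.* Given $\theta$ and $\mathcal H_n$, let $Y$ consist of the independent variables
$$Z_i^\perp\sim\mathcal N\Big(\sqrt{\tfrac{1-\eta}\eta}\,G_i(\theta),\,I\Big)\quad(i\le n),\qquad y_n\sim\mathcal N(R_n\theta,R_n).$$
Its information is at most $\eta B+R_n\preceq(1+2\eta)B-V_n$. When $V_n\succeq B/\kappa$, this is at most $(1-\frac3{4\kappa})B$.

*Step 2: A second construction of the same law.* First draw $y_0\sim\mathcal N(R_0\theta,R_0)$. At step $i$, the learner chooses $A_i$ and $G_i$. We then split $y_{i-1}$ into a conditionally independent pair
$$Z_i'\sim\mathcal N(\sqrt{1-\eta}\,A_i\theta,\,I),\qquad y_i\sim\mathcal N(R_i\theta,R_i).$$
This can be done without knowing $\theta$. For such a pair, the statistic $y_i+\sqrt{1-\eta}\,A_i^\top Z_i'$ is sufficient and has law $\mathcal N(R_{i-1}\theta,R_{i-1})$. We draw the pair from its conditional law given that this statistic equals $y_{i-1}$.

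With fresh noise, we also observe
$$Z_i''=\sqrt\eta\,A_i\theta+G_i(\theta)/\sqrt\eta+\xi_i'' .$$
Finally we rotate, and pass only $Z_i$ to the learner:
$$Z_i=\sqrt{1-\eta}\,Z_i'+\sqrt\eta\,Z_i'',\qquad Z_i^\perp=\sqrt{1-\eta}\,Z_i''-\sqrt\eta\,Z_i' .$$
By induction, $y_i$ has law $\mathcal N(R_i\theta,R_i)$ given $\theta$, $\mathcal H_i$ and $Z_1^\perp,\dots,Z_i^\perp$. Rotations preserve standard Gaussian noise. Hence $(\theta,\mathcal H_n,Y)$ has the law described in Step 1. Moreover, $(\mathcal H_n,Y)$ determines every variable in the construction other than $\theta$ and the noises.

*Step 3: Applying Theorem 1.* Given $y_0$, the parameter has law $\mathcal N(B^{-1}y_0,B^{-1})$, and only the $Z_i''$ are informative. In the coordinates $B^{1/2}(\theta-B^{-1}y_0)$, this is a Gaussian experiment with information at most $2\eta+2\eta=4\eta$.

Let $\zeta=e^{-C\Lambda}$ and $M=(1-\frac1{4\kappa})B$. If $c$ is small, Theorem 1 with $b=1/(4\kappa)$ gives
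$$\mathbb E\operatorname{def}_M\big(\mathrm{Law}(\theta\mid\mathcal H_n,Y)\big)\le\zeta .$$

*Step 4: Forgetting $Y$.* When $V_n\succeq B/\kappa$ fails, replace $Y$ by pure noise. This adds at most $\zeta$ to the mean defect. Now apply Lemma 3 with $\rho=2/(4\kappa-1)$, so that $(1-\rho)M=(1-\frac3{4\kappa})B$ and $\rho M/2=B/(4\kappa)$. For large $C$, the resulting bound is at most $\delta$ at every grid time. ∎

**Proof of Proposition 1.** In (a) and (b), the posterior of $\theta_i$ has density proportional to
$$\exp\big(-\tfrac{1+\varepsilon}2(|u|-m_i)^2\big),\qquad m_i=\frac{\sqrt\varepsilon\,Z_i}{1+\varepsilon}.$$
If $m_i\to\infty$, a test function that rises from $0$ to $1$ on $[-1,1]$ has variance tending to $\frac14$ and energy tending to $0$. In (a), $m_1\to\infty$. In (b), $\max_iZ_i\ge\max_i\xi_i\ge\sqrt{\log d}$ with probability tending to one.

In (c), the likelihood is $2\pi$-periodic. Almost surely, the posterior converges weakly to the measure on $\theta+2\pi\mathbb Z$ with weights proportional to the Gaussian density. A test function that rises from $0$ to $1$ near $\theta+\pi$ has vanishing energy and positive limiting variance. Fatou's lemma completes the proof. ∎

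## F Sampling and Regret

**Proof of Theorem 3.** In the setting of Theorem 2, stop the experiment as in Appendix E. Use the grid of Lemma 1(a), or the integers in the bounded case. Let $\alpha=1/(4\kappa)$. Any target defect that is polynomially small in the parameters changes the logarithmic factors only by a constant. So we may assume that $\mathbb E\operatorname{def}_\alpha(\nu_k)\le\zeta:=c\delta^2/K^2$ for all $k$.

*Step 1: Contraction.* Condition on $\mathcal G_k$. Let $P$ be the lazy kernel for $\nu_k$. Let $Y=\theta+\Delta$ with $\Delta\sim\mathcal N(0,hI)$, and define $Q$ from $Y$ as in Lemma 3. Put
$$\pi_k=\mathbb P\big(\nu_k(Y)<\tfrac12\nu_k(\theta)\mid\mathcal G_k\big).$$
For measurable $f$ with values in $[0,1]$,
$$\langle f,(1-Q)f\rangle\le\mathbb E(f(\theta)-f(Y))^2\le8\langle f,(1-P)f\rangle+\pi_k .$$
By (4), $\mathcal E(Qf)\le h^{-1}\langle f,(1-Q)f\rangle$. With $w=2+1/(\alpha h)$, it follows that
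$$\operatorname{Var}f=\operatorname{Var}Qf+\langle f,(1-Q^2)f\rangle\le8w\langle f,(1-P)f\rangle+w\pi_k+\operatorname{def}_\alpha(\nu_k).$$
Since $0\preceq P\preceq1$, we have $\operatorname{Var}Pf\le\operatorname{Var}f-\langle f,(1-P)f\rangle$. Iterating,
$$\operatorname{Var}P^Jf\le v_k:=e^{-J/(8w)}+w\pi_k+\operatorname{def}_\alpha(\nu_k).$$

*Step 2: The step size.* In the Gaussian case, let $\Delta F_i=F_i(\theta+\Delta)-F_i(\theta)$. Then
$$\log\frac{\nu_k(\theta)}{\nu_k(Y)}=\theta\cdot\Delta-\sum_i\xi_i\cdot\Delta F_i+\frac12\Big(|\Delta|^2+\sum_i|\Delta F_i|^2\Big).$$
We have $\sum_i|\Delta F_i|^2\le4D|\Delta|^2$. So, given $\Delta$, the first two terms together are sub-Gaussian with variance proxy $5D|\Delta|^2$. In the bounded case, the likelihood contributes at most $N|\Delta|$.

In both cases, $h=c/(DN^2(d+p)p)$ gives $\mathbb E\pi_k\le2e^{-p}$. Take $p=C\log(dND\kappa/\delta)$ and $J=\lceil8wp\rceil$. Then $\mathbb Ev_k\le3\zeta$.

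*Step 3: Chaining.* Cauchy–Schwarz gives $\mathrm{TV}(\nu_{k-1}P^J,\nu_k)\le(S_k^-v_k)^{1/2}$. Markov kernels contract total variation, so these errors add. Their total has mean at most $CK\sqrt\zeta\le\delta/2$. Averaging over the simulated bridges can only reduce the distance. The exceptional event contributes at most $\delta/2$. ∎

**Proof of Corollary 1.** Couple the algorithm with exact PSRL until their samples first differ. By Theorem 3, applied at the start of each episode, this happens with probability at most $\tau\delta$. The two regrets therefore differ by at most $T\tau\delta\le1$.

For exact PSRL, let $\theta_l$ be the sample in episode $l$, and let $n=(l-1)H$. Theorem 2 and (3) give
$$\mathbb E|\theta_l-\theta|^2=2\,\mathbb E\operatorname{tr}\Sigma_n\le\frac{16d}{1+jn}+Cd\sqrt\delta\le\frac{Cd}{1+jn}.$$
The parameters $\theta_l$ and $\theta$ have the same law. So the expected regret of episode $l$ equals $\mathbb E[V_{\theta_l}^{\pi_l}-V_\theta^{\pi_l}]$. Their transition kernels differ by at most $L|\theta_l-\theta|/2$ in total variation. The expected regret of the episode is therefore at most $H^2L\,\mathbb E|\theta_l-\theta|/2$.

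The first episode costs at most $H$. Summing over $l\ge2$ gives $CHL\sqrt{dT/j}$. ∎
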